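\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Free Riding without Epochs:\\A Short Proof of Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multi-armed bandit played by several agents, one of whom, the free rider, watches the others. Jung, Kannan, and Lutz showed that she can achieve $O(1)$ regret if another agent is likely to have pulled every arm $\gamma\ln t$ times by round $t$, for a suitable constant $\gamma$. With a second policy and a second analysis, they extended this to linear contextual bandits.

We derive both guarantees, under weaker hypotheses, from one rule and one short argument. The rule is to pull an arm whose total reward beats every other arm's by $\sqrt{\gamma}\ln t$ on equally many samples, and to pull a least-sampled arm when there is no such leader. It has no epochs, restarts, or fallback algorithm, and its analysis uses only Hoeffding's lemma and Markov's inequality.
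\end{abstract}

\section{Introduction}

We consider a learner who can watch other learners face the same uncertain choices. A shopper who reads product reviews, for instance, need not try every brand herself. In the stochastic bandit model, learning alone costs $\Omega(\log t)$ regret over $t$ rounds~\cite{LR85}. Jung, Kannan, and Lutz~\cite{JKL} asked how much of this cost a \emph{free rider} can leave to others.

Their main theorem~\cite[Theorem~6]{JKL} concerns a bandit with rewards in $[-1,1]$ and gap $\Delta$. Suppose that, for each arm, the probability that a given self-reliant agent has pulled it fewer than $\gamma\ln t$ times before round $t$ is $O((\log t)^{-w})$, where $\gamma>2\ln(2)/\Delta^2$ and $w>2$. The theorem says that a free rider who observes this agent can achieve $O(1)$ regret.

The original proof divides time into epochs of doubling length. Each epoch has a sample quota, a phase in which the free rider makes up any shortfall, and a phase in which she commits to one arm. The contextual version~\cite[Theorem~9]{JKL} is proved separately. Its policy restarts the Upper Confidence Bound (UCB) algorithm in every epoch with a shortfall, so it also depends on the regret analysis of UCB.

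We keep no schedule, and we count mistakes by the number of samples on which they were based. Our free rider trusts a leading arm only while its lead exceeds $\sqrt{\gamma}\ln t$. A false lead of size $x$ can therefore mislead her for at most $e^{x/\sqrt{\gamma}}$ rounds, and the expectation of this quantity is exactly what Hoeffding's lemma bounds. She collects an $(m+1)$\textsuperscript{st} sample herself only if the first $m$ were atypical or the other agent is late. All of these costs are summable over $m$.

\paragraph{Our results:}
\begin{itemize}
\item We prove the main theorem of~\cite{JKL} for all $\gamma>1/\Delta^2$ and $w>1$, which includes the original range (Theorem~\ref{thm:main}). As in the original, the free rider needs to know only $\gamma$ and whom to watch.

\item The same rule and argument give $O(1)$ regret for linear contextual bandits, with the exploration required of the other agents reduced by a factor of $8$ (Theorem~\ref{thm:context}). The contextual theorem of~\cite{JKL} is phrased for its particular policy. We obtain its guarantee with our policy, from the same information.

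\item To show that UCB meets these hypotheses, we replace the induction in~\cite[Theorem~5]{JKL} by a comparison made in a single round. This improves that bound by a factor of $k^2$, where $k$ is the number of arms (Theorem~\ref{thm:ucb}). The two results above do not depend on it.
\end{itemize}

\paragraph{Related work:}
Our test for a clear leader is a form of Wald's sequential probability ratio test~\cite{Wald45}. Garivier, Kaufmann, and Lattimore~\cite{GKL16} use that test to end the exploration phase of a lone player with two Gaussian arms, a known gap, and a known horizon $T$. We take the test from them and apply it in every round to shared samples. In their setting the test uses about $\ln T/\Delta^2$ samples of the worse arm, while UCB uses twice as many and a sample size fixed in advance must be four times as large. Of these three constants only the first is below $2\ln 2$, which motivates our choice. Counting pulls by sample size and drawing rewards in advance are both standard devices; see Lattimore and Szepesv\'ari~\cite{LS20}.

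Several other works obtain bounded regret from outside information. Degenne, Garcelon, and Perchet~\cite{DGP18} give the learner a free observation with a fixed probability in each round. Gur and Momeni~\cite{GM19} analyze UCB and Thompson sampling on pooled data when auxiliary samples arrive on an arbitrary fixed schedule. In the free-riding problem the schedule is random and depends on the samples themselves. Kang and Kumar~\cite{KK23} build confidence bounds from linear combinations of other users' rewards, assuming that every arm is optimal for enough users.

\section{Preliminaries}

\subsection*{Stochastic Model}
We use the model of~\cite{JKL}, with $k\geq 2$ arms and $n\geq 2$ players. Player~1 is the free rider. In each round $t=1,2,\ldots$, every player chooses an arm on the basis of earlier rounds. A pull of arm $i$ pays an independent reward from a distribution $D_i$ on $[-1,1]$ with mean $\mu_i$. There is a unique best arm $i^*$. We put $\Delta_i=\mu_{i^*}-\mu_i$ and call $\Delta=\min_{i\neq i^*}\Delta_i$ the \emph{gap}.\footnote{The definition of $\Delta$ in~\cite{JKL} is printed with a maximum, but the proofs there use $\Delta\leq\Delta_i$ for all $i\neq i^*$.}

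Let $N_{p,i}^t$ count player $p$'s pulls of arm $i$ in rounds $1,\ldots,t$. Her \emph{realized regret} is $\hat R_p^t=\sum_i\Delta_iN_{p,i}^t$, and her \emph{regret} is $\E[\hat R_p^t]$. A \emph{mistake} is a pull of a suboptimal arm by the free rider. She has $O(1)$ regret if her expected total number of mistakes is finite.

A player is \emph{self-reliant} if she consults only her own actions and rewards, in which case the distribution of her counts does not depend on anyone else's policy. An example is \emph{$\alpha$-UCB}. In round $t$ it pulls an arm of largest \emph{index}, where the index of arm $i$ is its sample mean plus
\[\sqrt{\frac{\alpha\ln t}{2N_{p,i}^{t-1}}}\,,\]
and an untried arm has infinite index.

\subsection*{Linear Contextual Model}
Here player $p$ has a fixed \emph{context} $x_p\in\R^d$, and arm $i$ has a distribution $F_i$ on the unit ball of $\R^d$. When $p$ pulls $i$, she receives $\langle\theta,x_p\rangle$ for an independent draw $\theta\sim F_i$. We write $\mu_{p,i}$ for the mean of this reward. As in the analysis of~\cite{JKL}, the rewards of players $2,\ldots,n$ are normalized to lie in $[-1,1]$. In this model, $i^*$, $\Delta$, mistakes, and regret all refer to the free rider's means $\mu_{1,i}$.

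\subsection*{A Technical Lemma from Another Source}

\begin{lemma}[Hoeffding~\cite{Hoeffding63}]\label{lem:hoeffding}
Let $X=X_1+\cdots+X_r$, where the $X_j$ are independent and $|X_j|\leq a_j$. Then for all $\lambda\in\R$,
\[\E[e^{\lambda X}]\leq\exp\Big(\lambda\E[X]+\frac{\lambda^2}{2}\sum_{j=1}^r a_j^2\Big)\,.\]
\end{lemma}

\section{A Lower Bound on Sample Counts}

We first check that UCB supplies the exploration that a free rider needs. Comparing indices by means of the bounded reward range is a known idea~\cite{TRY15}, as is making the comparison at an arm's last pull (see, e.g.,~\cite{FHLXZ24}).

\begin{theorem}\label{thm:ucb}
Let $0<\gamma<\alpha/8$. If player $p$ uses $\alpha$-UCB, then $N_{p,i}^{t-1}\geq\gamma\ln t$ for every arm $i$ and every $t\geq t_0$, where $t_0$ depends only on $\alpha$, $\gamma$, and $k$.
\end{theorem}

\begin{proof}
Let $t$ be large enough that $u=(t-1)/k-1$ exceeds $1$. Some arm $j$ is pulled at least $u+1$ times before round $t$. If $s$ is the round of the last of these pulls, then $u<s<t$ and $N_{p,j}^{s-1}\geq u$. Arm $j$ has the largest index in round $s$, and sample means differ by at most $2$, so every arm $i$ satisfies
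\[\sqrt{\frac{\alpha\ln u}{2N_{p,i}^{t-1}}}\leq\sqrt{\frac{\alpha\ln s}{2N_{p,i}^{s-1}}}\leq 2+\sqrt{\frac{\alpha\ln t}{2u}}\,.\]
As $t\to\infty$, the right side tends to $2$ and $\ln u/\ln t$ tends to $1$. Hence $N_{p,i}^{t-1}\geq(\alpha/8-o(1))\ln t$.
\end{proof}

\section{Free Riding with Stochastic Bandits}

\subsection*{Full-Information Case}
Suppose the free rider sees the actions and rewards of a player $p\neq 1$. For each arm $i$ she keeps a \emph{list} of the rewards that she and $p$ have received from $i$, in order of arrival, with $p$'s first in case of a tie. Let $S_i^m$ be the sum of the first $m$ entries. The \emph{level} of a round is the length of the shortest list when the round begins. In a round $t$ of level $m$, the policy $\textsc{MarginGreedy}_{p,\gamma}$ acts as follows.
\begin{quote}
If some arm $i$ has $S_i^m-S_j^m>\sqrt{\gamma}\ln t$ for all $j\neq i$, then \emph{exploit} by pulling $i$. Otherwise, \emph{explore} by pulling an arm whose list has length $m$.
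\end{quote}

\begin{theorem}\label{thm:main}
Consider a stochastic bandit with gap $\Delta$, and let $\gamma>1/\Delta^2$ and $w>1$. If
\[\Pr\big(N_{p,i}^{t-1}<\gamma\ln t\big)=O\big((\ln t)^{-w}\big)\]
for every arm $i$, then $\textsc{MarginGreedy}_{p,\gamma}$ has $O(1)$ regret.
\end{theorem}

\begin{proof}
Each new entry of a list is a fresh draw from that arm. We may therefore draw the lists in advance, as independent infinite i.i.d.\ sequences whose entries are revealed one pull at a time. Put $\delta=1/\sqrt{\gamma}<\Delta$, and let $L_i^m=S_{i^*}^m-S_i^m$ be the lead of the best arm over an arm $i\neq i^*$. This is a sum of $2m$ independent terms in $[-1,1]$, and its mean is at least $m\Delta$, so Lemma~\ref{lem:hoeffding} gives
\begin{equation}\label{eq:mgf}
\E\big[e^{-\lambda L_i^m}\big]\leq e^{-m\lambda(\Delta-\lambda)}\qquad\text{for all }\lambda\geq0\,.
\end{equation}
We fix $m\geq0$ and count the mistakes made at level $m$.

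If the free rider exploits $i\neq i^*$ in a round $t$ of level $m$, then $-L_i^m>\sqrt{\gamma}\ln t$, that is, $t<e^{-\delta L_i^m}$. So there are at most $e^{-\delta L_i^m}$ such rounds, and by~\eqref{eq:mgf} their expected number is at most $e^{-m\delta(\Delta-\delta)}$.

She explores at most $k$ times at level $m$, since each exploration extends a list of length $m$. Suppose that she does so at all, say in round $t$. Let $t_m$ be the least positive integer with $\gamma\ln t_m>m$. Then one of two unlikely events occurs.
\begin{itemize}
\item If $t\geq t_m$, then the arm $i$ that she pulls has $N_{p,i}^{t_m-1}\leq N_{p,i}^{t-1}\leq m<\gamma\ln t_m$. By the hypothesis at time $t_m$, such an arm exists with probability $O((m+1)^{-w})$.
\item If $t<t_m$, then, since $i^*$ was not exploited, some $i\neq i^*$ has $L_i^m\leq\sqrt{\gamma}\ln t\leq\delta m$. By Markov's inequality and~\eqref{eq:mgf} with $\lambda=(\Delta-\delta)/2$, such an arm exists with probability at most $ke^{-m(\Delta-\delta)^2/4}$.
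\end{itemize}
The expected number of mistakes at level $m$ is thus at most
\[ke^{-m\delta(\Delta-\delta)}+k^2e^{-m(\Delta-\delta)^2/4}+O\big((m+1)^{-w}\big)\,,\]
which is summable over $m$.
\end{proof}

Since $1<2\ln2$, Theorem~\ref{thm:main} contains~\cite[Theorem~6]{JKL} exactly as stated. The proof printed there does not reach its stated constant. It applies Hoeffding's bound for an interval of length $1$, and it asks for $\gamma j$ samples by round $2^j$ where the hypothesis provides $\gamma j\ln2$. With these two points adjusted, that calculation requires $\gamma>8/\Delta^2$.

\subsection*{Partial-Information Case}
Jung, Kannan, and Lutz give a second sufficient condition, under which the free rider does not need to see rewards. Their policy $\textsc{CountGreedy}_p$ copies the arm that $p$ has pulled most often. Their argument is already very short, and we recall it only to complete the stochastic picture.

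\begin{theorem}[{\cite[Theorem~7]{JKL}}]\label{thm:count}
If each $\epsilon>0$ admits a $w>1$ with $\Pr(\hat R_p^t\geq\epsilon t)=O(t^{-w})$, then $\textsc{CountGreedy}_p$ has $O(1)$ regret.
\end{theorem}

\begin{proof}
A mistake in round $t+1$ means that $p$ has pulled a suboptimal arm at least $t/k$ times, so $\hat R_p^t\geq\Delta t/k$. The probabilities of these events are summable over $t$.
\end{proof}

\section{Free Riding with Contextual Bandits}

Now suppose that the free rider sees all actions and rewards and knows a vector $\mathbf{c}=(c_2,\ldots,c_n)$ with $x_1=\sum_{p=2}^nc_px_p$. Let $\sigma=\|\mathbf{c}\|_2$, which is positive because her best arm is unique. Write $r_{p,i}^s$ for the $s$\textsuperscript{th} reward that player $p$ receives from arm $i$. The $s$\textsuperscript{th} \emph{borrowed sample} and the $s$\textsuperscript{th} \emph{own sample} of arm $i$ are, respectively,
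\[\frac1\sigma\sum_{p=2}^nc_p\,r_{p,i}^s\qquad\text{and}\qquad\frac{1}{\sigma(n-1)}\sum_{b=1}^{n-1}r_{1,i}^{(s-1)(n-1)+b}\,.\]
A sample is appended to the list of arm $i$ as soon as all of its rewards have been observed, with borrowed samples first in case of a tie. The policy $\textsc{MarginGreedy}_{\mathbf{c},\gamma}$ applies the rule of the previous section to these lists.

\begin{theorem}\label{thm:context}
Consider a contextual bandit in which $x_1=\sum_{p=2}^nc_px_p$ and the free rider's gap is $\Delta$. Let $\gamma>\langle\mathbf{c},\mathbf{c}\rangle/\Delta^2$ and $w>1$. If
\[\Pr\big(N_{p,i}^{t-1}<\gamma\ln t\big)=O\big((\ln t)^{-w}\big)\]
for every player $p\geq2$ and every arm $i$, then $\textsc{MarginGreedy}_{\mathbf{c},\gamma}$ has $O(1)$ regret.
\end{theorem}

\begin{proof}
Put $\Delta'=\Delta/\sigma$, so that $\delta=1/\sqrt{\gamma}<\Delta'$. The proof of Theorem~\ref{thm:main} used three facts about the lists, and we check a version of each.

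The first was~\eqref{eq:mgf}. Draw all the rewards $r_{p,i}^s$ in advance. The samples are independent, since they involve disjoint sets of rewards, and by linearity each sample of arm $i$ has mean $\mu_{1,i}/\sigma$. The terms of a borrowed sample are bounded in absolute value by $|c_p|/\sigma$. Those of an own sample are bounded by $1/\sqrt{n-1}$, because $|\langle\theta,x_1\rangle|\leq\sum_p|c_p|\leq\sigma\sqrt{n-1}$. In both cases the squares of the bounds sum to $1$.

The first $m$ entries of a list consist of its first $u$ borrowed samples and its first $m-u$ own samples, for some $u\in\{0,\ldots,m\}$. So $L_i^m$ always equals one of the $(m+1)^2$ random variables obtained by fixing a value of $u$ for $i$ and a value for $i^*$. Applying Lemma~\ref{lem:hoeffding} to each of these and adding the results gives
\[\E\big[e^{-\lambda L_i^m}\big]\leq(m+1)^2e^{-m\lambda(\Delta'-\lambda)}\qquad\text{for all }\lambda\geq0\,.\]

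Second, the free rider explores at most $k(n-1)$ times at each level, since $n-1$ of her pulls of an arm extend its list. Third, if the list of arm $i$ has length $m$ when round $t$ begins, then it holds at most $m$ borrowed samples, so $N_{p,i}^{t-1}\leq m$ for some $p\geq2$.

The count in the proof of Theorem~\ref{thm:main} now bounds the expected number of mistakes at level $m$ by
\[(m+1)^2\Big(ke^{-m\delta(\Delta'-\delta)}+k^2(n-1)e^{-m(\Delta'-\delta)^2/4}\Big)+O\big((m+1)^{-w}\big)\,,\]
which is again summable.
\end{proof}

The hypothesis of~\cite[Theorem~9]{JKL} asks for $\gamma_0\log_2t$ pulls, with $\gamma_0>8\langle\mathbf{c},\mathbf{c}\rangle\ln(2)/\Delta^2$ and $w>2$. It implies ours with $\gamma=\gamma_0/\ln2>8\langle\mathbf{c},\mathbf{c}\rangle/\Delta^2$. Finally, each player $p\geq2$ faces an ordinary stochastic bandit, so Theorem~\ref{thm:ucb} gives the following.

\begin{corollary}
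Suppose that $x_1=\sum_{p=2}^nc_px_p$ and that players $2,\ldots,n$ use $\alpha$-UCB. Then $\textsc{MarginGreedy}_{\mathbf{c},\gamma}$ has $O(1)$ regret whenever $\langle\mathbf{c},\mathbf{c}\rangle/\Delta^2<\gamma<\alpha/8$.
\end{corollary}

\section{Conclusion}
We have shown that a single margin test lets a fully informed free rider achieve constant regret, with or without contexts, and that its analysis comes down to one exponential moment bound. We have not determined the best threshold for $\gamma$. For two Gaussian arms with a known gap, a lone player can halve the exploration cost of Wald's test by sampling the arms unequally~\cite{GKL16}. It would be interesting to know whether an equally short argument reaches the corresponding threshold $\gamma>1/(2\Delta^2)$ for the free rider.

\end{document}
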